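# On preview and the exact worst-case error of min–max predictive control

Claude

*Autonomous unpublished manuscript*

**Abstract** Allwright and Papavasiliou reduced infinity-norm min–max predictive control of a system with an uncertain impulse response to a small linear program. Here it is asked what error that program guarantees over all references of amplitude at most one, and how much of the guarantee is due to looking ahead. For square systems, any error bound below one which the program guarantees, under any polyhedral constraints, is also guaranteed by a saturated inverse of the nominal model which uses no future reference values. For unconstrained square systems starting from rest, the best bound is exactly $(\kappa-1)/(\kappa+1)$, where $\kappa$ is a condition number of an associated family of time-varying systems. In that case linear laws lose a factor of at most two, and that factor is sharp. If the nominal model is also minimum phase, a joint spectral radius decides whether the bound stays away from one on long horizons.

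*Keywords:* Model predictive control; robust tracking; preview; nonlinear feedforward; joint spectral radius.

## 1. Introduction

A predictive controller plans its inputs against a reference which is known in advance. When the model is uncertain, such planning appears to be essential, because an input which gives good tracking now may widen the range of possible outputs later.

The strategy studied here is that of Campo and Morari [1]. The controls minimize the peak tracking error for the worst impulse response in a given set, with no use of output measurements. A compact linear program for that problem was derived in [2]. It gives the optimal error for one reference, but it does not show what can be promised for all references of a given amplitude, or whether planning is needed to keep that promise.

The main contribution of this paper is a proof that planning is not needed for square systems, i.e. those with as many inputs as outputs. Suppose that the program achieves an error of at most $\theta<1$ for every reference bounded by one. Then so does the causal rule

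$$\text{nominal output}=\text{reference, saturated at }\pm(1-\theta+\text{present output uncertainty}).$$

The rule also satisfies all the constraints of the program, although they enter it only through $\theta$. That is shown in Section 4, using a characterization of the guaranteed error which is derived in Section 3. Long horizons are treated in Section 5 and linear laws in Section 6.

Robust feedforward has been studied in the frequency domain. Devasia [3] gave conditions under which inverting an uncertain model is beneficial, and an optimal noncausal linear filter was found, frequency by frequency, in [4]. For peak criteria, cases in which nonlinear feedback is no better than linear feedback were identified in [5], and a case in which it is better was given in [6]. Liu and Ozay [7] showed that a finite preview suffices for safety of a known system in Brunovsky form with a box constraint on the state, and that no finite preview need suffice when the input is constrained.

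The closest mathematical work concerns interval linear equations. For a single reference, the problem is a parametric version of the tolerance problem [8]. The use below of sign vectors and of equations containing absolute values follows Rohn [9,10], and a secant argument like (4.4) is used for error bounds in [11]. The exact value, the optimal causal law and the sharp comparison with linear laws appear to be new.

## 2. The guaranteed error of the min–max problem

Let $u=(u^1,\dots,u^M)$, with $u^l\in R^m$, be the future controls, indexed so that $u^l$ is the latest control to affect the output $y^l\in R^r$. The past controls $u^l$, $l\le0$, form a known vector $v$. After centring and scaling the box of uncertain parameters, the model of [2] is

$$y^l(\delta,u)=\sum_{i=0}^{N-1}H_\delta^i u^{l-i},\qquad H^i_\delta=H^i_0+\sum_{j=1}^q\delta_jH^i_j,\qquad \delta\in[-1,1]^q .$$

The unknown $\delta$ is constant in time. Throughout, $\|\cdot\|$ denotes the infinity norm or the operator norm which it induces.

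Let $k=(l,p)$ label component $p$ of the output at time $l$, and write

$$y_k(\delta,u)=\alpha_k(u)+\sum_{j=1}^q\delta_j\beta_{jk}(u),\qquad \rho_k(u):=\sum_{j=1}^q|\beta_{jk}(u)| .$$

The functions $\alpha_k$ and $\beta_{jk}$ are affine, and $y_k$ ranges over the interval with centre $\alpha_k(u)$ and radius $\rho_k(u)$. Interchanging maximizations, as in [2], gives the worst-case error for a reference $s$:

$$J(u,s):=\max_\delta\|y(\delta,u)-s\|=\max_k\{|\alpha_k(u)-s_k|+\rho_k(u)\}. \tag{2.1}$$

The min–max problem is

$$\text{(P1)}\qquad V(s):=\min_{u\in\mathbb F}J(u,s),$$

where $\mathbb F\subset R^{mM}$ may be any polyhedron, with $V=\infty$ if $\mathbb F$ is empty. That covers the input bounds and robust output bounds of [2], and also rate limits. The function $V$ is convex.

The quantity of interest is the *guaranteed error*

$$\theta_M:=\max_{\|s\|\le1}V(s).$$

No law $s\mapsto u\in\mathbb F$ can guarantee less, whether it is implemented with a receding horizon or otherwise. A law will be called *causal* if $u^l$ depends on $s$ only through $s^1,\dots,s^l$. When $v=0$ the zero control has worst-case error one, so attention will be confined to error bounds $\theta\in[0,1)$.

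Expression (2.1) is unchanged if each output is given its own parameter vector. Accordingly, a *spliced system* is defined to be an affine map $A:R^{mM}\to R^{rM}$ of the form

$$A(u)_k=y_k(\delta(k),u),\qquad \delta(k)\in[-1,1]^q .$$

Such systems are generally time-varying. They form a compact convex set $\mathcal A$ which contains the nominal system $A_0=\alpha$, and for each $u$,

$$\{A(u):A\in\mathcal A\}=\prod_k\,[\alpha_k(u)-\rho_k(u),\ \alpha_k(u)+\rho_k(u)]. \tag{2.2}$$

## 3. Reformulation of the guarantee as an exact tracking problem

It will be shown that approximate tracking with an unknown time-invariant system is equivalent to exact tracking with every known spliced system. Fix $\theta\in[0,1)$ and define the polyhedra

$$\mathcal C:=\{u\in\mathbb F:\rho_k(u)\le\theta,\ \forall k\},\qquad \mathcal D:=\{u\in\mathbb F:|\alpha_k(u)|+\rho_k(u)\le1+\theta,\ \forall k\}.$$

Consider the following conditions.

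(a) $\theta_M\le\theta$.

(b) For every $A\in\mathcal A$ and every $w$ with $\|w\|\le1-\theta$, the equation $A(u)=w$ has a solution in $\mathcal C$.

(c) For every such $A$ and $w$, that equation has a solution in $\mathcal D$.

Suppose that (a) holds. For each sign vector $\sigma\in\{-1,1\}^{rM}$ choose $u_\sigma\in\mathbb F$ with $J(u_\sigma,\sigma)\le\theta$. By (2.1) and (2.2), $u_\sigma\in\mathcal C$ and $\sigma_kA(u_\sigma)_k\ge1-\theta$ for all $k$ and $A$. Given any vector $\nu$, choose $\sigma$ so that $\nu_k=\sigma_k|\nu_k|$. Then, for $\|w\|\le1-\theta$,

$$\sum_k\nu_kA(u_\sigma)_k\ \ge\ (1-\theta)\sum_k|\nu_k|\ \ge\ \sum_k\nu_kw_k. \tag{3.1}$$

Hence no hyperplane strictly separates $w$ from the points $A(u_\sigma)$, so $w$ lies in their convex hull. Since $A$ is affine and $\mathcal C$ is convex, (b) follows.

If $u\in\mathcal C$ and $A(u)=w$ with $\|w\|\le1-\theta$, then $|\alpha_k(u)|+\rho_k(u)\le|w_k|+2\rho_k(u)\le1+\theta$. So (b) implies (c).

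Now suppose that (c) holds. The control supplied by (c) depends on $A$, whereas (a) requires one control which serves for all systems. That control will be obtained as a fixed point.

The image of $\mathcal D$ under $u\mapsto(\alpha(u),\beta(u))$ is a bounded polyhedron. Choosing a preimage of each vertex gives a polytope $\mathcal P\subset\mathcal D$ with the same image, so (c) holds with $\mathcal P$ in place of $\mathcal D$. Fix a sign vector $\sigma$. Associate with each $(u,A)\in\mathcal P\times\mathcal A$ the set of all $(\tilde u,\tilde A)\in\mathcal P\times\mathcal A$ such that

$$A(\tilde u)=(1-\theta)\sigma,\qquad \sigma_k\tilde A(u)_k=\sigma_k\alpha_k(u)-\rho_k(u),\quad\forall k .$$

That set is convex, and it is nonempty by (c) and (2.2). The correspondence has a closed graph, so Kakutani's theorem [12] gives a fixed point $(u,A)$. There

$$\sigma_k\alpha_k(u)-\rho_k(u)=1-\theta,\qquad \sigma_k\alpha_k(u)+\rho_k(u)\le1+\theta,\quad\forall k,$$

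where the inequality holds because $u\in\mathcal D$. Consequently $J(u,\sigma)\le\theta$. Thus $V\le\theta$ at every vertex of the unit cube, and convexity of $V$ yields (a). The following has been proved.

**Result 1.** *For all $m$, $r$, $v$ and $\mathbb F$, and every $\theta\in[0,1)$, conditions* (a), (b) *and* (c) *are equivalent.*

Next let $m=r$, $v=0$ and $\mathbb F=R^{mM}$. The spliced systems are then square matrices, and $\theta_M\le1$. If one of them is singular, (c) fails for every $\theta<1$. Otherwise, by (2.2), condition (c) states that $(1-\theta)\|BA^{-1}\|\le1+\theta$ for all $A,B\in\mathcal A$. Solving for $\theta$ gives an exact formula.

**Result 2.** *Let $m=r$, $v=0$ and $\mathbb F=R^{mM}$. If some spliced system is singular then $\theta_M=1$. Otherwise*

$$\theta_M=\frac{\kappa_M-1}{\kappa_M+1},\qquad \kappa_M:=\max_{A,B\in\mathcal A}\|BA^{-1}\|. \tag{3.2}$$

The singular case may be regarded as $\kappa_M=\infty$.

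## 4. A control law which needs no preview

Let $m=r$ and $\theta_M\le\theta<1$, with $v$ and $\mathbb F$ arbitrary. For $b\ge0$ let $\operatorname{sat}(a,b)$ be the point of $[-b,b]$ nearest to $a$. For $\|s\|\le1$, the law to be considered is defined by the equations

$$\alpha_k(u)=\operatorname{sat}\bigl(s_k,\ 1-\theta+\rho_k(u)\bigr),\quad\forall k. \tag{4.1}$$

It will be shown first that any solution is feasible and has error at most $\theta$. By (b), the range of each $A\in\mathcal A$ contains a ball, so each $A$ is a bijection. Suppose that $|\alpha_k(u)|\le1-\theta+\rho_k(u)$ for every $k$. Then each interval in (2.2) meets $[-(1-\theta),1-\theta]$, so $w:=A(u)$ satisfies $\|w\|\le1-\theta$ for some $A\in\mathcal A$. By (b), $w$ has a preimage in $\mathcal C$, and that preimage can only be $u$. Hence, for every $u\in R^{mM}$,

$$\bigl[\,|\alpha_k(u)|\le1-\theta+\rho_k(u),\ \forall k\,\bigr]\ \Longrightarrow\ \bigl[\,u\in\mathbb F\ \text{ and }\ \rho_k(u)\le\theta,\ \forall k\,\bigr]. \tag{4.2}$$

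Every solution of (4.1) satisfies the left-hand side of (4.2). If the saturation is inactive at $k$, the corresponding term of (2.1) is $\rho_k(u)\le\theta$. If it is active, that term is

$$|s_k|-\bigl(1-\theta+\rho_k(u)\bigr)+\rho_k(u)\le\theta .$$

Consequently

$$u\in\mathbb F,\qquad J(u,s)\le\theta. \tag{4.3}$$

Existence and uniqueness will be established next, by continuation. Let $S(u)$ be the vector of right-hand sides in (4.1), and put $\phi_t:=\alpha-tS$ for $t\in[0,1]$. Since $\operatorname{sat}(a,b)$ has Lipschitz constant one in $b$,

$$|S_k(u)-S_k(\tilde u)|\le\sum_j|\beta_{jk}(u)-\beta_{jk}(\tilde u)| .$$

So $S$ has a Lipschitz constant $c$. Further, for any $t$, $u$ and $\tilde u$, the parameters $\delta(k)$ can be chosen to give an $A\in\mathcal A$ with

$$\phi_t(u)-\phi_t(\tilde u)=A(u)-A(\tilde u). \tag{4.4}$$

By compactness, the inverses of the spliced systems have a common Lipschitz constant $K$. Therefore $\|u-\tilde u\|\le K\|\phi_t(u)-\phi_t(\tilde u)\|$.

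The map $\phi_0=A_0$ is bijective. If $\phi_t$ is bijective, $\tau\in[0,1]$ and $|\tau-t|Kc<1$, then

$$u\mapsto\phi_t^{-1}\bigl(w+(\tau-t)S(u)\bigr)$$

is a contraction for every $w$, so $\phi_\tau$ is bijective. Finitely many such steps show that $\phi_1$ is bijective. Thus (4.1) has exactly one solution.

Finally, suppose that $u$ and $\tilde u$ both satisfy those equations of (4.1) which belong to times $1,\dots,l$. Then (4.4), with $t=1$, vanishes at those times. The linear part of $A$ is nonsingular and block lower triangular, so $u$ and $\tilde u$ agree up to time $l$. The equations concerned involve only $s^1,\dots,s^l$, which proves causality.

**Result 3.** *Let $m=r$ and $\theta_M\le\theta<1$, for any initial condition and any polyhedron $\mathbb F$. For every $s$ with $\|s\|\le1$, equations* (4.1) *have a unique solution. It depends causally on $s$, belongs to $\mathbb F$ and has $J(u,s)\le\theta$. In particular, with $\theta=\theta_M$, it attains the guaranteed error of* P1.

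Only $r$ equations need to be solved at each time. If the leading coefficient is known exactly, the vector $\rho^l$ of radii at time $l$ depends only on earlier controls, and

$$u^l=(H_0^0)^{-1}\Bigl[\operatorname{sat}(s^l,\,1-\theta+\rho^l)-\sum_{i\ge1}H^i_0u^{l-i}\Bigr],$$

with componentwise saturation. If $r=1$, the functions $\alpha^l$ and $\alpha^l\pm\rho^l$ are strictly monotone in $u^l$, in the same direction, even when the leading coefficient is uncertain. Then $u^l$ is the median of the solutions of the three scalar equations

$$\alpha^l=s^l,\qquad \alpha^l-\rho^l=1-\theta,\qquad \alpha^l+\rho^l=\theta-1.$$

The law backs away from the reference when the present uncertainty is small. It thereby spends unused error allowance on limiting the later uncertainty.

The assumption $m=r$ cannot be omitted. Consider the unconstrained two-input system

$$y^l=u_1^l+u_2^{l-1}+n^{-1/2}\sum_{i=1}^n\delta_iu_1^{l-i},\qquad v=0,\quad M>n .$$

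Using the first input only at time 1, and setting $u_2^l=s^{l+1}$, gives $\theta_M\le n^{-1/2}$. Now let a causal law guarantee an error $t<1$. At each time, its values of $u_1^l$ for $s^l=1$ and $s^l=-1$ differ by at least $2(1-t)$. Hence some reference forces $|u_1^l|\ge1-t$ for $l=1,\dots,n$. Then $t\ge\rho^{n+1}\ge\sqrt n(1-t)$, so $t\ge\sqrt n/(1+\sqrt n)$. With one spare input, preview can therefore reduce the guaranteed error from nearly one to nearly zero.

## 5. Long horizons

In this section $m=r$ and $v=0$. The constraints are $u^l\in U$ and $y^l(\delta,u)\in Y$ for all $l\ge1$ and all $\delta$, where $U$ and $Y$ are fixed polyhedra. Truncation of controls shows that $\theta_M$ is nondecreasing; let $\theta_\infty$ be its limit. Put $H_\delta(z):=\sum_iH^i_\delta z^i$. The nominal model is *minimum phase* if $\det H_0(z)\ne0$ for $|z|\le1$.

Result 3 leaves open the possibility that preview reduces the peak error for typical references, or once the start-up period is over. That will be examined first. Call a reference $s=(s^1,s^2,\dots)$ with $\|s\|\le1$ *rich* if every finite string of sign vectors is approximated arbitrarily closely by arbitrarily late blocks of $s$. Independent samples from the uniform distribution on the cube, or on its vertices, are rich with probability one.

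Suppose that $\det H_0(z)\neq0$ for $|z|=1$. Suppose also that, for one rich $s$, a bounded control sequence $u$ satisfies the constraints and

$$\limsup_{l\to\infty}\ \max_\delta\|y^l(\delta,u)-s^l\|\le\theta<1. \tag{5.1}$$

Let $\mathcal C_*$ be the set of two-sided control sequences $x$ which satisfy $\|x\|\le\|u\|$, the constraints at all times, and $\rho_k(x)\le\theta$ for all $k$. It is convex, and compact for coordinatewise convergence.

Any two-sided sign sequence $\sigma$ is a coordinatewise limit of shifts of $s$ by amounts tending to infinity. A subsequence of the corresponding shifts of $u$ converges to some $u_\sigma\in\mathcal C_*$, whose error for the reference $\sigma$ is at most $\theta$.

Let $A$ be a two-sided spliced system. The set $A(\mathcal C_*)$ is compact and convex, so any point outside it is strictly separated from it by a finitely supported $\nu$. Hence (3.1) shows that

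$$A(\mathcal C_*)\supset\{w:\|w\|\le1-\theta\}. \tag{5.2}$$

In particular, whenever $A$ is invertible on the space of bounded two-sided sequences, $\|A^{-1}\|\le K:=\|u\|/(1-\theta)$.

The nominal system is invertible on that space, since $H_0(z)^{-1}$ has an absolutely summable Laurent series on the unit circle. Each $A_t:=(1-t)A_0+tA$, $t\in[0,1]$, is a spliced system. If $A_t$ is invertible and $|\tau-t|K\|A-A_0\|<1$, then

$$A_\tau^{-1}=\sum_{i\ge0}\bigl(A_t^{-1}(A_t-A_\tau)\bigr)^iA_t^{-1}. \tag{5.3}$$

The permitted step does not depend on $t$, so every $A$ is invertible with $\|A^{-1}\|\le K$. The proofs of (4.3) and of existence and uniqueness in Section 4 now apply to bounded two-sided sequences, with (5.2) replacing (b).

If the nominal model is minimum phase, $A_0^{-1}$ preserves the subspace of sequences which vanish for $l\le0$. By (5.3), so does every $A^{-1}$. Take a spliced system on the horizon $M$ and a target $w$ with $\|w\|\le1-\theta$. Extend the system arbitrarily to a two-sided spliced system $A$, and extend $w$ by zero. Then $A^{-1}w$ lies in $\mathcal C_*$ and vanishes for $l\le0$, so its restriction to the horizon verifies (b). Hence $\theta_M\le\theta$ for every $M$. In this case boundedness of $u$ need not be assumed, since (5.1) bounds the nominal output.

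**Result 4.** *Let $m=r$ and $v=0$, with time-invariant constraints as above.*

*(i) Let the nominal model be minimum phase. If a feasible control satisfies* (5.1) *for a rich reference, then $\theta_\infty\le\theta$. Consequently, if $\theta_\infty<1$, the causal law* (4.1) *with $\theta=\theta_\infty$ is an optimal solution of the infinite-horizon version of* P1 *for every rich reference.*

*(ii) Assume only that $\det H_0(z)\neq0$ for $|z|=1$, and that a bounded feasible control satisfies* (5.1) *for a rich reference. Then, for every two-sided reference bounded by one,* (4.1) *has a unique bounded two-sided solution. That solution is feasible and has error at most $\theta$, although it need not be causal.*

It will be determined next when $\theta_\infty<1$, for a minimum-phase nominal model without constraints. Take $N\ge2$, adding a zero coefficient if necessary. At any one time a spliced system has coefficients $Q^0,\dots,Q^{N-1}$, whose $p$-th rows are those of $H^0_\delta,\dots,H^{N-1}_\delta$ for some $\delta$ depending on $p$. If some such $Q^0$ is singular, then $\theta_M=1$ for every $M$, by Result 2.

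Otherwise, let $\mathcal Z$ be the compact set of block companion matrices of the recursions $\sum_iQ^iu^{l-i}=0$. Let $\pi_n$ be the largest norm of a product of $n$ members of $\mathcal Z$, with $\pi_0=1$. The joint spectral radius [13] of $\mathcal Z$ is $\zeta:=\lim_n\pi_n^{1/n}$.

Put $\mu_M:=\max_{A\in\mathcal A}\|A^{-1}\|$, and let $c$ denote positive constants independent of $M$. The norms $\|A\|$ and $\|A_0^{-1}\|$ are bounded uniformly in $M$, and $A^{-1}=A_0^{-1}(A_0A^{-1})$. So $\mu_M$ and $\kappa_M$ are within constant factors of each other. By (3.2),

$$c^{-1}\mu_M\le(1-\theta_M)^{-1}\le c\mu_M. \tag{5.4}$$

Further, for $M\ge N$,

$$c^{-1}\pi_{M-N+1}\le\mu_M\le c\sum_{n<M}\pi_n. \tag{5.5}$$

The upper bound follows by solving $Au=w$ recursively. For the lower bound, prescribe $u^1,\dots,u^{N-1}$ with norm one and continue with $w^l=0$ for $l\ge N$. Then $\|w\|\le c$, and the initial values and $A$ can be chosen so that the last $N-1$ controls have norm $\pi_{M-N+1}$.

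From (5.4) and (5.5), $\mu_M^{1/M}\to\max\{1,\zeta\}$, and $\mu_M$ is bounded if $\zeta<1$. Conversely, suppose that $\mu_M\le\mu$ for all $M$. For $\tau>1$ and $Au=w$, put $\hat u^l=\tau^lu^l$ and $\hat w^l=\tau^lw^l$. Then

$$\|A\hat u-\hat w\|\le c(\tau^{N-1}-1)\|\hat u\|,$$

so $\|\hat u\|\le2\mu\|\hat w\|$ for some $\tau>1$ independent of $M$. For the controls just described this gives $\tau^M\pi_{M-N+1}\le c$, and therefore $\zeta<1$.

**Result 5.** *Let $m=r$ and $v=0$, with no constraints. Suppose that the nominal model is minimum phase and that every $Q^0$ is nonsingular. Then $\theta_\infty<1$ if and only if $\zeta<1$, and*

$$\lim_{M\to\infty}(1-\theta_M)^{1/M}=\frac1{\max\{1,\zeta\}}.$$

Thus the zero dynamics must be stable under arbitrary switching, even though the true system never switches.

For example, let $H_\delta(z)=1+\delta z+z^2/2$ with $|\delta|\le1$. All its zeros have modulus $\sqrt2$, so every possible system is minimum phase. The product of the companion matrices for $\delta=1$ and $\delta=-1$ has trace $-2$ and determinant $1/4$, which gives $\zeta\ge(1+\sqrt3)/2$. Equality holds because the recursion implies $|u^l|\le|u^{l-1}|+|u^{l-2}|/2$. Hence $\theta_M\to1$ exponentially. By Result 4, for a rich reference no control sequence has a smaller peak error than the zero control, even if any initial period is disregarded.

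## 6. Comparison with linear control laws

Let $m=r$, $v=0$ and $\mathbb F=R^{mM}$, and define

$$\lambda_M:=\inf_L\ \max_{\|s\|\le1}J(Ls,s),$$

where $L$ ranges over all matrices. Time-varying laws with full preview are therefore included.

The choice $L=0$ gives $\lambda_M\le1$. If $\theta_M<1$, the choice $L=A_0^{-1}$ gives $\alpha(Ls)=s$, while (b) and homogeneity give $\rho_k(Ls)\le\theta_M/(1-\theta_M)$. Hence

$$\lambda_M\le\min\Bigl\{1,\frac{\theta_M}{1-\theta_M}\Bigr\}\le2\theta_M. \tag{6.1}$$

It will be shown that the first bound is sharp, even for scalar systems with one uncertain parameter.

For $n$ a power of two, the Rudin–Shapiro signs $\epsilon_1,\dots,\epsilon_n$ satisfy $|\sum_i\epsilon_iz^i|\le\sqrt{2n}$ for $|z|=1$ [14]. For $\gamma>0$ take

$$H_\delta(z)=1+\delta g(z),\qquad g(z)=\frac\gamma n\sum_{i=1}^n\epsilon_iz^i .$$

Let $G$ denote convolution with $g$, either on two-sided sequences or on the horizon $M$. Then $\|G\|\le\gamma$, and the Euclidean operator norm of $G$ is at most $\gamma\sqrt{2/n}$.

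Let $\Delta$ be diagonal with entries in $[-1,1]$. Each row of $G\Delta$ has Euclidean norm at most $\gamma/\sqrt n$. So each row of $G\Delta G$ has Euclidean norm at most $\sqrt2\gamma^2/n$, and it has at most $2n$ nonzero entries. By the Cauchy–Schwarz inequality,

$$\|G\Delta G\|\le\eta:=2\gamma^2/\sqrt n. \tag{6.2}$$

Take $n$ large enough that $\eta<1$. For spliced systems $A=I+\Delta G$ and $B=I+\tilde\Delta G$,

$$BA^{-1}=I+(\tilde\Delta-\Delta)(G-G\Delta G)\sum_{i\ge0}(\Delta G\Delta G)^i .$$

Thus $\kappa_M\le1+2(\gamma+\eta)/(1-\eta)$, and (3.2) gives

$$\theta_\infty\le\frac{\gamma+\eta}{1+\gamma}. \tag{6.3}$$

A lower bound for linear laws will be obtained from a test sequence. Define a two-sided sequence $x$, zero outside $\{-n,\dots,-1\}$, by

$$x^{-i}=\epsilon_i\max\{0,\,1-|(Gx)^{-i}|\},\qquad i=n,n-1,\dots,1 .$$

The recursion is well defined because $g$ has no constant term, and $\|x\|\le1$. Moreover

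$$(Gx)^0\ \ge\ \gamma-\frac\gamma n\sum_{i=1}^n|(Gx)^{-i}|\ \ge\ \gamma-\eta$$

by (6.2), since the subtracted term equals $(G\Delta Gx)^0$ for a suitable $\Delta$.

With $b:=\|Gx\|$, the construction gives $|x^l|+|(Gx)^l|\le\max\{1,b\}$ for all $l$. Divide $x$ by $\max\{1,b\}$, shift it so that $|Gx|$ is largest at time zero, and change its sign if necessary. The new sequence is finitely supported and satisfies

$$\|x\pm Gx\|\le1,\qquad a:=(Gx)^0\ge\min\{1,\gamma-\eta\}.$$

On the horizon $M$, put $P_\pm:=I\pm G$, and let $X_\pm$ be the Toeplitz matrices with $(i,j)$ entries $(x\mp Gx)^{i-j}$. Suppose that $L$ guarantees an error $t\le1$. Then $\|I-P_\pm L\|\le t$, and averaging gives $\|L\|\le2$. The entries of $X_\pm$ are bounded by one, so

$$|\operatorname{tr}((I-P_\pm L)X_\pm)|\le Mt .$$

Subtracting one trace from the other yields

$$2Ma+\operatorname{tr}\bigl(L(X_+P_+-X_-P_-)\bigr)\le2Mt. \tag{6.4}$$

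Outside their last $n$ columns, $X_+P_+$ and $X_-P_-$ both agree with the Toeplitz matrix of $x-G^2x$. The sum of the absolute values of the entries in those last columns is bounded independently of $M$. So the trace in (6.4) is bounded independently of $M$ and $L$, and

$$\liminf_{M\to\infty}\lambda_M\ge\min\{1,\gamma-\eta\}. \tag{6.5}$$

Given $\theta\in(0,1)$, take $\gamma$ slightly below $\theta/(1-\theta)$ and then take $n$ large. Inequalities (6.3) and (6.5) complete the comparison.

**Result 6.** *For unconstrained square systems starting from rest with $\theta_M<1$, the bounds* (6.1) *hold. For every $\theta\in(0,1)$ and $\varepsilon>0$ there is such a system, with $m=r=q=1$, for which*

$$\theta_\infty\le\theta,\qquad \liminf_{M\to\infty}\lambda_M\ge\min\Bigl\{1,\frac\theta{1-\theta}-\varepsilon\Bigr\}.$$

In particular, the factor two in (6.1) cannot be reduced. For each $\theta\in(1/2,1)$ there are systems for which (4.1) guarantees the error $\theta$ for all time, while the best linear guarantee tends to that of the zero control.

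## 7. Concluding remarks

For a square system with $\theta_M<1$, the linear program of [2], supplied with the entire reference, has the same guaranteed error as (4.1), which solves $r$ equations at each time. The program can still do better for particular references, such as slowly varying ones. Preview can also help when there are spare inputs, or when a non-minimum-phase system may be actuated before tracking begins. Controllers which learn the constant parameter from measured outputs have not been considered.

The only design parameter in (4.1) is $\theta$, and any value in $[\theta_M,1)$ may be used. Finding the smallest value is NP-hard, even for unconstrained scalar systems starting from rest. To see that, take $H_0(z)=1$ and $M=2n$, with uncertainty only at lags $n,\dots,2n-1$. Then $(B-I)(A-I)=0$ for all spliced systems $A$ and $B$, so $BA^{-1}=I+B-A$. Hence (3.2) gives

$$\frac{\theta_M}{1-\theta_M}=\max_{\|\delta\|\le1}\sum_i\Bigl|\sum_jH^i_j\delta_j\Bigr| .$$

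The right-hand side is the $\infty\to1$ norm of an arbitrary matrix, which is NP-hard to compute [15]. The difficulty of attaining the optimal guarantee is therefore concentrated in one number, which can be bounded off-line.
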